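# Upgrading Local to Global Exact Classification for Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with one hidden layer can approximate any continuous function on a compact set, but approximation moves decision boundaries. We ask which classifiers such a network implements *exactly*, and we give a complete answer on compact subsets of the plane, for any number of classes. A polygonal classifier can be implemented if and only if it can be implemented near each of its vertices separately. At each vertex, this is a finite system of linear inequalities. Consequently, every polygon is exactly the decision region of a shallow ReLU network. Moreover, for almost every output bias, any deep ReLU classifier on the plane makes the same predictions as a shallow one at every point of a given compact set. The proof pastes local models together without leaving the class of shallow networks, using a Chinese remainder theorem for their weights. We then show that this local-to-global principle fails in every dimension above two. Lastly, in every dimension, we identify the binary polyhedral classifiers implemented by networks with an analytic activation function.

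*Keywords:* Exact Classification, Decision Regions, Shallow Networks, Local-to-Global Principles.

## 1 Introduction

The regions which a network can carve out of its input space have been studied for almost as long as the neuron of [14]. The universal approximation theorems of [4] and [12] show that, on a compact set, one hidden layer reproduces any reasonable classifier outside a set of small measure. They do not say whether that set can be removed. A ReLU network has polyhedral decision regions, so the following are the only candidates.

**Definition 1.1 (Polyhedral Classifier).** Fix finitely many hyperplanes in $\mathbb R^d$, and give each open cell of their complement a label in $\{1,\dots,D\}$. The associated *polyhedral classifier* $\chi$ sends $x$ to the set of labels of the cells whose closure contains $x$. Its *decision boundary* is the set where $\chi(x)$ has more than one element.

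**Definition 1.2 (Local and Global Implementability).** A map $f:\mathbb R^d\to\mathbb R^D$ *implements* $\chi$ on $U$ if $\operatorname{argmax}f(x)=\chi(x)$ for all $x\in U$. We call $\chi$ *locally implementable at $x$* if some ReLU network with one hidden layer implements it on a neighbourhood of $x$. We call $\chi$ *globally implementable on $K$* if one such network implements it on a neighbourhood of $K$.

For threshold units, exact classification with one hidden layer is a classical problem; see [6], [16] and [13]. The closest work to ours is that of Brightwell, Kenyon and Paugam-Moisy [3]. They found the local conditions in the plane and showed that these do not suffice, by exhibiting a non-local obstruction called the critical cycle.

For ReLU units, exact results have mostly concerned functions. Deep networks represent every continuous piecewise linear function [1], while one hidden layer represents neither $\max\{0,x_1,x_2\}$ [15] nor the planar finite element hat functions [8]. These lower bounds do not transfer to classifiers, because very different functions can have the same decision regions. The topology of ReLU decision regions under width constraints is studied in [7]. Without a width constraint, we know of no earlier result deciding even whether every simple polygon is a decision region of one hidden ReLU layer.

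**Problem 1.3 (Exact Classification with One Hidden Layer).** Which polyhedral classifiers are globally implementable? In particular, does local implementability imply global implementability?

Our starting point is the *architope* of Kratsios and Zamanlooy [10]. They upgrade a local approximation property to a global one by pasting specialized models along a partition. They also require approximants to respect supports exactly, which no analytic model can do; see also [11]. We apply this idea with the decision boundary in place of the support.

The difficulty is that an architope pastes by multiplying with indicator functions, which a shallow network cannot do. Each kink needed at one vertex runs along an entire line and disturbs every edge that it crosses. We replace the indicators by mixed differences. If $h_1,\dots,h_k,w$ are affine functions and $\sigma$ is any activation function, then the shallow network

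$$
\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\,\sigma\Big(w+\sum_{j\in S}t_jh_j\Big)\tag{1}
$$

vanishes on every wall $\{h_j=0\}$. Such differences are a classical tool for ridge functions [5]. We show that, for the ReLU, they can also produce prescribed piecewise linear values on a segment of one further line, exactly. Interpolation on lines by ridge functions with *fixed* directions was studied in [9]; here the directions are free.

### Notation

The argmax of a vector is the set of its maximizing indices, and $\|\cdot\|$ is the maximum norm on $\mathbb R^D$. "Piecewise linear" means continuous with finitely many affine pieces. Unless another activation is named, a *shallow network* is a ReLU network with one hidden layer of any finite width. In the plane, a *vertex* is a point on at least two of the lines under consideration.

### Contributions

Theorem 3.1 solves Problem 1.3 on compact subsets of the plane. Local implementability implies global implementability, and both are equivalent to an explicit condition at the vertices. The implementing network can also approximate any prescribed continuous scores. The main tool is an exact pasting theorem (Theorem 3.2).

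Theorem 3.4 shows that the second question in Problem 1.3 has a negative answer whenever $d\ge3$. Since the case $d=1$ is trivial, this settles that question in every dimension. Theorem 3.5 solves the analogous binary problem for analytic activation functions, in all dimensions and at all depths.

### Organization of Paper

Section 2 treats the local problem. Section 3 states the main results and their applications, and Section 4 concludes. Algebraic background and all proofs are in the appendix.

## 2 Preliminaries

Since $\operatorname{ReLU}(t)\pm\operatorname{ReLU}(-t)$ equal $|t|$ and $t$, the shallow networks are exactly the maps

$$
f=a+\sum_jc_j|w_j|,
$$

where $a$ is affine, $c_j\in\mathbb R^D\setminus\{0\}$, and the $w_j$ are finitely many non-constant, pairwise non-proportional affine functions. The hyperplanes $\{w_j=0\}$ are the *creases* of $f$. They are determined by $f$, which is not differentiable at their generic points. For small $y$,

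$$
f(x+y)=f(x)+\ell(y)+\eta(y),\tag{2}
$$

where $\ell$ is linear and $\eta$ is the sum of the terms whose creases pass through $x$. The map $\eta$ is even and positively homogeneous.

### 2.1 The Local Problem in the Plane

Let $d=2$. For $\theta\ne0$, let $\chi_x(\theta)$ be the value of $\chi(x+t\theta)$ for all small $t>0$. It has one or two elements. In the latter case, $\theta$ spans a *boundary ray* at $x$.

**Definition 2.1 (Antipodal Condition).** The classifier $\chi$ satisfies the *antipodal condition* at $x$ if there are linear forms $\ell_1,\dots,\ell_D$ on $\mathbb R^2$ such that

$$
\ell_i(\theta)\ge\ell_j(\theta)\qquad\text{whenever }\theta\neq0,\ i\in\chi_x(\theta),\ j\in\chi_x(-\theta),
$$

with strict inequality unless both $i$ and $j$ belong to $\chi_x(\theta)\cap\chi_x(-\theta)$.

**Proposition 2.2 (Local Criterion).** A planar polyhedral classifier is locally implementable at $x$ if and only if it satisfies the antipodal condition at $x$.

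The proof uses only an explicit finite set of directions $\theta$, so the condition amounts to finitely many linear inequalities. At a point which is not a vertex it always holds, because an affine map implements $\chi$ there.

**Example 2.3.** Label the sectors between $k$ concurrent lines alternately by $1$ and $2$. For $k=2$, the condition holds with $\ell_1=\ell_2=0$. For $k=3$ it fails, since $\ell_1-\ell_2$ would have to vanish on all three lines and be positive on the sectors labelled $1$.

A *score* for $\chi$ is a continuous map implementing $\chi$ everywhere. One example is $F_i(x)=-\min\{1,\operatorname{dist}(x,\{z:i\in\chi(z)\})\}$.

## 3 Main Results

### 3.1 Local Implementability Is Global in the Plane

For ReLU units, there is no counterpart of the critical cycle of [3].

**Theorem 3.1 (Exact Classification in the Plane).** Let $\chi$ be a polyhedral classifier on $\mathbb R^2$, let $F$ be a score for $\chi$, and let $K$ be compact. The following are equivalent.

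1. $\chi$ is globally implementable on $K$.
2. $\chi$ is locally implementable at every point of $K$.
3. $\chi$ satisfies the antipodal condition at every vertex in $K$.
4. For every $\varepsilon>0$, some shallow network $f$ implements $\chi$ on a neighbourhood of $K$ and satisfies $\max_K\|f-F\|<\varepsilon$.

Moreover, if the decision boundary is bounded and the antipodal condition holds at every vertex, then a shallow network implements $\chi$ on all of $\mathbb R^2$.

The theorem rests on the next result, which plays the role of the architope. It joins local models, and arbitrary values along the walls between them, into a single shallow network.

**Theorem 3.2 (Exact Pasting).** Let $X$ be the union of distinct lines $L_1,\dots,L_k$ in $\mathbb R^2$, with $k\ge2$. Let $B$ be a closed disc with no vertex on its boundary, and let $V$ be the set of vertices in $B$. Let $\mathcal L$ consist of $L_1,\dots,L_k$ and all lines through two points of $V$. Suppose that we are given:

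- for each $v\in V$, a shallow network $f_v$ whose creases all pass through $v$ and do not belong to $\mathcal L$;
- a piecewise linear map $\tau$ on $X\cap B$ which agrees with $f_v$ near each $v\in V$.

Then some shallow network equals $\tau$ on $X\cap B$ and equals $f_v$ on a neighbourhood of each $v\in V$.

**Remark 3.3 (The Disc Is Needed).** On entire lines, shallow networks obey non-local constraints. The second moment in $x_1$ of the measure $\partial_{x_1}^2f(\cdot,x_2)$ is a polynomial of degree at most two in $x_2$. Hence, if $f$ vanishes on three horizontal lines and is compactly supported on a fourth, its integral over the fourth is zero. Lemma B.3 shows that all obstructions of this kind can be absorbed outside $B$.

### 3.2 The Gap Between Local and Global Implementability in Higher Dimensions

**Theorem 3.4 (Gap for $d\ge3$).** Let $d\ge3$, and set

$$
R_0=[-0.01,0.01]^2,\qquad R_1=[1,2]\times[-3,3],\qquad R_2=[-9,9]\times[4,5].
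$$

Let $\chi$ give label $1$ to the three disjoint sets $R_i\times[0,1]\times\mathbb R^{d-3}$ and label $2$ to the rest. Then $\chi$ is locally implementable at every point. However, no network with one hidden layer implements $\chi$ on $[-10,10]^d$, whichever continuous activation functions it uses.

In this example, a shallow network is forced to produce ties away from the decision boundary. Corollary 3.8 gives a three-dimensional example where even agreement almost everywhere is impossible for the ReLU.

### 3.3 The Gap Between ReLU and Analytic Activation Functions

As in [10], analytic models are constrained by the identity theorem. Formula (1) shows that, for polyhedral classifiers, this is their only constraint.

**Theorem 3.5 (Analytic Activation Functions).** Let $\sigma:\mathbb R\to\mathbb R$ be real analytic and not a polynomial. Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and let $\chi$ be a polyhedral classifier with $D=2$. The following are equivalent.

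1. Some analytic map, for instance a $\sigma$-network of any depth, implements $\chi$ on $\Omega$.
2. A map $(\pm h_1\cdots h_k,0)$ implements $\chi$ on $\Omega$, where $k\ge0$ and the $h_j$ are affine equations of distinct hyperplanes.
3. A $\sigma$-network with one hidden layer implements $\chi$ on $\Omega$.

Thus a triangle is a decision region of a shallow ReLU network, but of no tanh network. Conversely, a shallow tanh network implements the three-line classifier of Example 2.3 on any disc.

### 3.4 Applications

#### 3.4.1 Polygons and Polygonal Maps

**Corollary 3.6 (Polygons).** If a planar polyhedral classifier has at most three boundary rays at each point, then it is globally implementable on every compact set. In particular, let $P$ be a compact region bounded by finitely many disjoint simple closed polygonal curves. Then some shallow network is positive in the interior of $P$, zero on $\partial P$, and negative on $\mathbb R^2\setminus P$.

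#### 3.4.2 Tree Ensembles

**Corollary 3.7 (Axis-Parallel Classifiers).** Every binary classifier on $\mathbb R^2$ defined by axis-parallel lines is globally implementable on every compact set. This covers the decision regions of binary random forests and boosted trees with two features.

#### 3.4.3 Deep ReLU Networks

**Corollary 3.8 (Removing Depth from Classifiers).** Let $F:\mathbb R^2\to\mathbb R^D$ be a ReLU network of any depth. The following holds for all output biases $b\in\mathbb R^D$ outside finitely many hyperplanes. For every compact $K$ and every $\varepsilon>0$, there is a shallow network $f$ with

$$
\operatorname{argmax}f(x)=\operatorname{argmax}(F(x)+b)\quad\text{and}\quad\|f(x)-F(x)-b\|<\varepsilon\qquad(x\in K).
$$

This fails for $d\ge3$. If $F=(\operatorname{median}(x_1,x_2,x_3),0)$, then for every $b$ there is a ball on which no shallow network has the same argmax as $F+b$ almost everywhere.

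## 4 Conclusion

Theorem 3.1 identifies the classifiers which one hidden ReLU layer implements exactly on compact subsets of the plane. The only obstructions sit at individual vertices, and generic deep classifiers have none. Theorem 3.4 shows that no purely local description exists in higher dimensions, and Theorem 3.5 gives the contrasting answer for analytic activation functions.

We do not characterize shallow ReLU classifiers for $d\ge3$, nor on the whole plane when the decision boundary is unbounded. Our proof also gives no bound on the width of the implementing network.

# Appendix

Appendix A sets up the algebra of weights, and Appendix B contains the proofs.

## A Background

### A.1 The Group Ring of Weights

Let $E$ be the space of linear forms on $\mathbb R^n$. Affine functions on $\mathbb R^d$ are regarded as linear forms on $\mathbb R^{d+1}$ through $x\mapsto(1,x)$.

The group ring $\Lambda=\mathbb R[E]$ consists of the finite formal sums $\mu=\sum_wc_w[w]$, with product $[w][w']=[w+w']$ and unit $1=[0]$. It is an integral domain. The *support* of $\mu$ is $\{w:c_w\ne0\}$, and the *part* of $\mu$ on a set $A\subseteq E$ is $\sum_{w\in A}c_w[w]$. Define linear maps by

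$$
\Phi[w]=|w|,\qquad\psi_\lambda[w]=[\lambda w]\quad(\lambda\in\mathbb R).
$$

Thus $\Phi$ turns a formal sum into a network. The $\psi_\lambda$ are commuting ring endomorphisms, and $\Phi\psi_\lambda=|\lambda|\Phi$. The functions $|w|$, for pairwise non-proportional $w\ne0$, are linearly independent. Hence

$$
\ker\Phi=\sum_{\lambda\in\mathbb R}(\psi_\lambda-|\lambda|)\Lambda.\tag{3}
$$

Let $\mathfrak m$ be the ideal generated by all $[w]-1$. For $h\ne0$, let $I_h$ be the ideal generated by all $[th]-1$ with $t\in\mathbb R$. If $\mu\in I_h$, then $\Phi\mu$ vanishes on $\{h=0\}$. The product $I_{h_1}\cdots I_{h_k}$ is spanned by the elements $[w]\prod_j([t_jh_j]-1)$, which $\Phi$ sends to the networks (1) with $\sigma=|\cdot|$.

An ideal is *stable* if every $\psi_\lambda$ maps it into itself. The ideals $\mathfrak m$ and $I_h$ are stable, as are products and intersections of stable ideals.

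Suppose that $\dim E=2$. If $h,h'$ are not proportional, then $I_h+I_{h'}=\mathfrak m$, because

$$
[ah+bh']-1=[ah]([bh']-1)+([ah]-1).
$$

Let $\mathfrak b$ be a product of $M$ factors, each equal to $\mathfrak m$ or to some $I_{h'}$ with $h'$ not proportional to $h$. Then $\mathfrak m^M\subseteq\mathfrak b+I_h$, and therefore

$$
\mathfrak m^{Mm}\subseteq\mathfrak b+I_h^m\qquad(m\ge1).\tag{4}
$$

### A.2 Standard Facts

- **Artin–Rees lemma** [2, Corollary 10.10]. If $\mathfrak n,\mathfrak c$ are ideals of a Noetherian ring and $r\ge1$, then $\mathfrak n^N\cap\mathfrak c\subseteq\mathfrak n^r\mathfrak c$ for all large $N$. The real group ring of a finitely generated abelian group is Noetherian.
- **Annihilators.** A linear functional which vanishes on an intersection $U_1\cap\dots\cap U_s$ of vector subspaces is a sum $T_1+\dots+T_s$ of linear functionals with $T_j|_{U_j}=0$. No continuity is involved.
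- **Fréchet's theorem.** A continuous function on an interval whose $r$-th differences vanish for all small steps is a polynomial.

## B Proofs

### B.1 Proof from Section 2

A *local model* at $x\in\mathbb R^2$ is a positively homogeneous shallow network $\gamma$ with $\operatorname{argmax}\gamma(\theta)=\chi_x(\theta)$ for all $\theta\ne0$. If $\gamma$ is a local model and $\operatorname{argmax}z=\chi(x)$, then $z+\gamma(\cdot-x)$ implements $\chi$ near $x$.

Every even, positively homogeneous, piecewise linear function on $\mathbb R^2$ is a shallow network. Indeed, its kinks on opposite rays agree, so subtracting suitable terms $c|w|$ leaves a linear function.

The next lemma contains Proposition 2.2.

**Lemma B.1.** The following are equivalent: (a) $\chi$ is locally implementable at $x$; (b) there is a local model at $x$; (c) the antipodal condition holds at $x$. In that case, the local model can be chosen with no crease in a prescribed finite set of lines.

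*Proof.* We have just seen that (b) implies (a). Given (a), take $\ell+\eta$ from (2) and replace its coordinates outside $\chi(x)$ by $-M(|y_1|+|y_2|)$, with $M$ large. This is a local model.

Given (b), the map $\ell(\theta)=\gamma(\theta)-\gamma(-\theta)$ is linear. For $i\in\chi_x(\theta)$ and $j\in\chi_x(-\theta)$,

$$
(\ell_i-\ell_j)(\theta)=(\gamma_i-\gamma_j)(\theta)+(\gamma_j-\gamma_i)(-\theta).
$$

Both terms are non-negative, and both vanish only if $i,j\in\chi_x(\theta)\cap\chi_x(-\theta)$. This gives (c).

Assume (c). Take the unit vectors along the coordinate axes, along the boundary rays, and opposite to the boundary rays. Add the bisector of each consecutive pair. For each antipodal pair $\pm\theta$ in the resulting set, write $S=\chi_x(\theta)$ and $T=\chi_x(-\theta)$. By (c), there is $c\in\mathbb R$ such that $\ell_i(\theta)-c$ is positive on $S\setminus T$, zero on $S\cap T$, and negative on $T\setminus S$. Set

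$$
\gamma_i(\theta)=\min\{0,\ell_i(\theta)-c\}\quad(i\in S\cup T),
$$

make the other coordinates very negative, and put $\gamma(-\theta)=\gamma(\theta)-\ell(\theta)$. Then $\operatorname{argmax}\gamma(\theta)=S$ and $\operatorname{argmax}\gamma(-\theta)=T$.

Extend $\gamma$ linearly on each sector between consecutive directions. The label of a sector is a maximizer on both of its sides, and is the only maximizer on the side which is a bisector. Hence it is the only maximizer inside. Since $\gamma-\ell/2$ is even, $\gamma$ is a shallow network, which gives (b).

It remains to remove an unwanted crease, given by a term $a|w|$ with $\{w=0\}=\mathbb R\theta$. Choose a linear form $w'$ with $w'(\theta)\ne0$, and let

$$
\kappa=\min\{|w|,\ \max\{0,\delta|w'|-|w|\}\}.
$$

This even function equals $|w|$ near $\pm\theta$ and vanishes outside a thin double sector. For small $\delta>0$, the network $\gamma-a\kappa$ has no crease along $\mathbb R\theta$, and its new creases avoid the prescribed lines.

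Near either of $\pm\theta$ we have $\gamma=\lambda+a|w|$ with $\lambda$ linear, and $\gamma-a\kappa=\lambda+sa|w|$ with $0\le s\le1$ pointwise. If the ray carries one label, then the argmax is unchanged for small $\delta$. If it carries two labels $i,j$, then $\gamma_i-\gamma_j=bw+(a_i-a_j)|w|$ changes sign across it. So $|b|>|a_i-a_j|$, and the argmax is again unchanged. Repeat this for each unwanted crease. ∎

### B.2 Technical Lemmas for Section 3.1

**Lemma B.2 (Chinese Remainder Theorem for Networks).** Let $\mathfrak a,\mathfrak b$ be stable ideals with $\mathfrak m^r\subseteq\mathfrak a+\mathfrak b$ for some $r\geq1$. Then $\Phi(\mathfrak a)\cap\Phi(\mathfrak b)=\Phi(\mathfrak a\mathfrak b)$. In particular, if $\dim E=2$ and $h_1,\dots,h_s$ are non-zero and pairwise non-proportional, then

$$
\Phi\Big(\prod_jI_{h_j}^m\Big)=\bigcap_j\Phi(I_{h_j}^m)\qquad(m\ge1).\tag{5}
$$

*Proof.* For $N\ge2$, define

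$$
\Theta_N=\frac12\sum_{j=0}^N(-1)^j\binom Nj\psi_{j-1},\qquad\text{so that}\qquad\Theta_N[w]=\tfrac12[-w](1-[w])^N.
$$

The map $\Theta_N$ sends $\Lambda$ into $\mathfrak m^N$, preserves stable ideals, and commutes with every $\psi_\lambda$. We have $|j-1|=(j-1)+2\cdot\mathbf 1_{j=0}$, and $N$-th differences annihilate affine functions of $j$. Hence $\Phi\Theta_N=\Phi$.

Let $u=\Phi\mu=\Phi\nu$ with $\mu\in\mathfrak a$ and $\nu\in\mathfrak b$. By (3), $\mu-\nu=\sum_i(\psi_{\lambda_i}-|\lambda_i|)\kappa_i$ for some $\kappa_i\in\Lambda$. Take $N\ge\max\{2,r\}$, and write $\Theta_N\kappa_i=\alpha_i+\beta_i$ with $\alpha_i\in\mathfrak a$ and $\beta_i\in\mathfrak b$. Then

$$
\xi:=\Theta_N\mu-\sum_i(\psi_{\lambda_i}-|\lambda_i|)\alpha_i=\Theta_N\nu+\sum_i(\psi_{\lambda_i}-|\lambda_i|)\beta_i
$$

belongs to $\mathfrak a\cap\mathfrak b$, and $\Phi\xi=u$.

Let $G\subset E$ be the group generated by the support of $\xi$. In the Noetherian ring $\mathbb R[G]$, let $\mathfrak n$ be the ideal generated by the $[w]-1$ with $w\in G$, and let $\mathfrak c=\mathfrak a\cap\mathfrak b\cap\mathbb R[G]$. Only integer dilations occur in $\Theta_M$, so $\Theta_M\xi\in\mathfrak n^M\cap\mathfrak c$ for every $M\ge2$. For large $M$, the Artin–Rees lemma gives

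$$
\Theta_M\xi\in\mathfrak n^r\mathfrak c\subseteq(\mathfrak a+\mathfrak b)(\mathfrak a\cap\mathfrak b)\subseteq\mathfrak a\mathfrak b.
$$

Thus $u=\Phi\Theta_M\xi\in\Phi(\mathfrak a\mathfrak b)$. The reverse inclusion is clear, and (5) follows by induction using (4). ∎

**Lemma B.3 (Prescribing Values on a Segment).** Let $W\subset\mathbb R$ be a compact interval, and let $h_1,\dots,h_k$ be non-zero affine functions on $\mathbb R$. Let $u$ be piecewise linear and compactly supported, and suppose that it vanishes near every zero of every $h_j$. Then there is $\mu\in I_{h_1}\cdots I_{h_k}$ with $\Phi\mu=u$ on $W$.

*Proof.* Here $\dim E=2$. Renumber so that $h_1,\dots,h_s$ represent the distinct proportionality classes. It suffices to find $\mu$ in the smaller ideal $\mathfrak a=\prod_{j\le s}I_{h_j}^m$, where $m=\max\{2,k\}$.

Since $u$ has compact support, we can write $u=\sum_ic_i|w_i|$ with $\sum_ic_iw_i=0$, where $w_i=x-x_i$ and the $x_i$ are the kinks of $u$. Choose $p_j\in\mathbb R^2\setminus\{0\}$ with $h_j(p_j)=0$. Then

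$$
w_i(p_j)\ne0\ \text{ for all }i,\qquad\sum_ic_i\operatorname{sgn}(w_i(p_j))\,w_i=0.\tag{6}
$$

For non-constant $h_j$, this says that $u$ vanishes near the zero of $h_j$. For constant $h_j$, all the signs agree, and it says that $\sum_ic_iw_i=0$.

Suppose that no suitable $\mu$ exists. Then there is a linear functional $T$ on $\Phi(\Lambda)$ with $T(u)\ne0$ which annihilates both $\Phi(\mathfrak a)$ and all functions vanishing on $W$. By (5), $T=\sum_jT_j$, where $T_j$ annihilates $\Phi(I_{h_j}^m)$. Fix $j$, and put $Q(w)=T_j(|w|)$, so that $Q(\lambda w)=|\lambda|Q(w)$. We will show that $T_j(u)=0$, which gives a contradiction.

*Step 1: $Q$ is linear on the open convex cone $C=\{w:w>0\text{ on }W\}$.*

For $w,w'\in C$, the function $|w+w'|-|w|-|w'|$ vanishes on $W$. So $w\mapsto T(|w|)$ is additive and positively homogeneous on $C$, and thus agrees there with a linear functional on $E$. Consequently, $T\Phi\beta=0$ for every $\beta\in\mathfrak m^2$ supported in $C$. Let

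$$
\mathfrak b=\mathfrak m^2\prod_{i\ne j}I_{h_i}^m.
$$

Every $T_i\Phi$ with $i\ne j$ vanishes on $\mathfrak b$. Hence $T_j\Phi\beta=0$ for every $\beta\in\mathfrak b$ supported in $C$.

By (4), there is $N$ with $\mathfrak m^N\subseteq\mathfrak b+I_{h_j}^m$. Fix $v,v'\in C$. For $0\le r\le N$, write

$$
([v]-1)^r([v']-1)^{N-r}=\beta_r+\iota_r,\qquad\beta_r\in\mathfrak b,\quad\iota_r\in I_{h_j}^m.
$$

Since $W$ is compact, $[av+bv']\beta_r$ is supported in $C$ for all sufficiently large integers $a,b$. Therefore all $N$-th order differences of $q(a,b)=Q(av+bv')$ vanish on a quadrant of $\mathbb Z^2$. By Newton's formula, $q$ is a polynomial there. The identity $q(2a,2b)=2q(a,b)$ forces this polynomial to be a linear form. By homogeneity, $Q(av+bv')$ is given by the same linear form for all positive rationals $a,b$.

Now let $w,w'\in C$. For a small rational $\epsilon>0$, the vectors $v=w+\epsilon(w-w')$ and $v'=w'+\epsilon(w'-w)$ lie in $C$. Both $w$ and $w'$ are positive rational combinations of them. Hence $Q(w+w')=Q(w)+Q(w')$. Together with positive homogeneity, this shows that $Q$ agrees on $C$ with a linear functional $A$ on $E$.

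*Step 2: $Q(w)=\operatorname{sgn}(w(p_j))A(w)$ whenever $w(p_j)\ne0$.*

Choose the sign of $p_j$ so that $C$ meets the half-plane $\{w:w(p_j)>0\}$. For each $w$ in this half-plane, the line $w+\mathbb Rh_j$ meets the cone $C$ in a non-empty open interval. The function $t\mapsto(Q-A)(w+th_j)$ vanishes on that interval. Its $m$-th differences vanish for every step size, because $T_j\Phi$ annihilates $I_{h_j}^m$ and $m\ge2$. Propagating along arithmetic progressions with a small step shows that it vanishes identically. So $Q=A$ on the half-plane, and evenness gives the claim.

By Step 2 and (6), $T_j(u)=A\big(\sum_ic_i\operatorname{sgn}(w_i(p_j))w_i\big)=0$. ∎

**Lemma B.4 (Avoiding Prescribed Lines).** Let $\mathfrak a\ne0$ be a stable ideal, let $g_1,\dots,g_r\in E$ be non-zero and pairwise non-proportional, and put $Y=\bigcup_i\mathbb Rg_i$.

1. For each $i$, there is $e_i\in\mathfrak a$ whose part on $Y$ is supported in $\mathbb Rg_i\setminus\{0\}$ and is sent by $\Phi$ to $|g_i|$.
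2. If $\mu\in\mathfrak a$ and $\Phi\mu$ has no crease along any $\{g_i=0\}$, then $\Phi\mu=\Phi\mu'$ for some $\mu'\in\mathfrak a$ whose support misses $Y$.

*Proof.* (1) Multiplying a non-zero element of $\mathfrak a$ by some $[w]$, we obtain $\nu\in\mathfrak a$ whose part $\sum_ac_a[ag_i]$ on $\mathbb Rg_i$ is non-zero. The function $t\mapsto\sum_ac_a|a+t|$ has a kink, so it is non-zero on some interval. For all but finitely many $t$, the support of $[tg_i]\nu$ misses $0$ and every $\mathbb Rg_j$ with $j\ne i$. Choose such a $t$ in that interval, and take a scalar multiple of $[tg_i]\nu$.

(2) Replacing $\mu$ by $(\psi_2-\psi_1)\mu$ removes $0$ from its support and leaves $\Phi\mu$ unchanged. Now treat $i=1,\dots,r$ in turn. Let $\sum_\lambda b_\lambda[\lambda g_i]$ and $\sum_\lambda c_\lambda[\lambda g_i]$ be the parts of $\mu$ and $e_i$ on $\mathbb Rg_i$. All these $\lambda$ are non-zero, $\sum b_\lambda|\lambda|=0$, and $\sum c_\lambda|\lambda|=1$. Replace $\mu$ by

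$$
\sum_\lambda c_\lambda\psi_\lambda\mu-\sum_\lambda b_\lambda\psi_\lambda e_i\in\mathfrak a.
$$

Its image under $\Phi$ is unchanged. Both sums have the same part $\sum_{\lambda,\lambda'}b_\lambda c_{\lambda'}[\lambda\lambda'g_i]$ on $\mathbb Rg_i$, so that part cancels. No support is created at $0$ or on the lines already treated. ∎

**Lemma B.5 (Approximation with Exact Zeros).** Let $X$ be the union of the lines $\{h_j=0\}$, $j\le k$, and let $H=h_1\cdots h_k$. For every continuous function $g$ on a closed disc $B$ and every $\epsilon>0$, there is a shallow network $n$ with

$$
|n-Hg|\le\epsilon\operatorname{dist}(\cdot,X)\quad\text{on }B.
$$

*Proof.* On $B$, $|H|$ is bounded by a multiple of $\operatorname{dist}(\cdot,X)$. So the functions $g$ for which the conclusion holds for all $\epsilon$ form a uniformly closed vector space.

For affine $w$ and $t>0$, let $\mathcal D\sigma$ denote the expression (1) with all $t_j=t$. Then

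$$
\mathcal D\exp=e^w\prod_j(e^{th_j}-1)=t^kHg_t,
$$

where $g_t$ is continuous and $g_t\to e^w$ uniformly on $B$ as $t\to0$. By the Stone–Weierstrass theorem, the functions $e^w$ span a dense subspace of $C(B)$. It therefore suffices to treat $g_t$ for fixed $t$ and $w$.

Choose a piecewise linear $\varphi$ such that $\varphi-\exp$ is $\delta$-Lipschitz on a compact interval containing all the arguments in (1). Then $\mathcal D\varphi$ is a shallow network. Pairing each $S\not\ni j$ with $S\cup\{j\}$ gives $|\mathcal D\varphi-\mathcal D\exp|\le2^{k-1}\delta t|h_j|$ on $B$, for every $j$. Minimize over $j$ and take $\delta$ small. ∎

### B.3 Proofs of Main Results

**Proof of Theorem 3.2.** We may work one output coordinate at a time. Let $h_j$ be an affine equation of $L_j$.

*Step 1: matching near the vertices.* No crease of $f_v$ passes through another point of $V$. So $\sum_{v'}f_{v'}$ differs from $f_v$ by an affine function near $v$. Choose linear coordinates $x_1,x_2$, each of which separates the points of $V$. With $p,q$ piecewise linear, the shallow network $p(x_1)+q(x_2)$ can be made to equal any prescribed affine function near each point of $V$. Hence there is a shallow network $f^{(1)}$ which equals $f_v$ near each $v$.

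*Step 2: matching on the walls.* On $L_i\cap B$, the function $\tau-f^{(1)}$ vanishes near $V$. Extend it to a compactly supported piecewise linear function on $L_i$ which vanishes near all vertices on $L_i$. The restrictions $h_j|_{L_i}$, $j\ne i$, are non-zero. By Lemma B.3, $\tau-f^{(1)}$ agrees on $L_i\cap B$ with a linear combination of functions

$$
\Phi\Big([w]\prod_{j\ne i}([t_jh_j]-1)\Big),
$$

with $w$ affine on $L_i$. Extend each $w$ to an affine function on $\mathbb R^2$. The same formula then defines a shallow network on $\mathbb R^2$ which vanishes on every $L_j$ with $j\ne i$.

Adding these networks to $f^{(1)}$, for all $i$, gives $f^{(2)}$ with $f^{(2)}=\tau$ on $X\cap B$. This may spoil the agreement near the vertices. We restore it using only networks which vanish on $X$.

*Step 3: separating the vertices.* Apply Lemma B.4(1) to $\mathfrak a=\prod_jI_{h_j}$ and the equations of the lines in $\mathcal L$. For each line in $\mathcal L$, we get a network which vanishes on $X$ and has a crease along that line and along no other line of $\mathcal L$. Subtracting multiples of these from $f^{(2)}$ gives $f^{(3)}$, which equals $\tau$ on $X\cap B$ and has no crease in $\mathcal L$.

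*Step 4: repairing the vertices.* Fix $v\in V$, and expand $f^{(3)}-f_v$ at $v$ as in (2). This function vanishes near $v$ on both rays of each $L_j$ through $v$. Hence its even part $\eta$ vanishes on these lines. Also, $\eta$ has no crease in $\mathcal L$.

Work in the two-dimensional space $E_v$ of affine functions vanishing at $v$. Let $L_j\ni v$ and pick $z\in L_j\setminus\{v\}$. We can write $\eta=\sum_wc_w|w|$ with $w\in E_v$ and $w(z)=1$. These $w$ lie in one coset of $\mathbb Rh_j$, and evaluating at $z$ gives $\sum_wc_w=0$. So $\eta\in\Phi(I_{h_j})$.

By (5), $\eta=\Phi\mu$ for some $\mu\in\prod_{L_j\ni v}I_{h_j}$ in $\mathbb R[E_v]$. By Lemma B.4(2), we may assume that the support of $\mu$ contains no multiple, zero included, of an equation of a line in $\mathcal L$. Thus no $w$ in this support vanishes at another point of $V$. For small $t>0$, set

$$
\mu_v=\mu\prod_{L_j\not\ni v}\Big(1-\big[\,t\,h_j/h_j(v)\,\big]\Big).
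$$

Then $\mu_v\in I_{h_j}$ for every $j$, so $\Phi\mu_v$ vanishes on $X$. When the product is expanded, the terms vanishing at $v$ are exactly those of $\mu$. For small $t$, no term vanishes at any other point of $V$.

Put $f=f^{(3)}-\sum_v\Phi\mu_v$. Then $f=\tau$ on $X\cap B$. The network $f-f_v$ has no crease through $v$, so it is affine near $v$. It vanishes there on two distinct lines, and hence it vanishes near $v$. ∎

**Proof of Theorem 3.1.** The implications (4) ⇒ (1) ⇒ (2) are immediate, and Proposition 2.2 gives (2) ⇔ (3). We prove (2) ⇒ (4).

Let $X$ be a union of $k\ge2$ distinct lines $\{h_j=0\}$ defining $\chi$, and let $H=h_1\cdots h_k$. Choose a compact neighbourhood $K'$ of $K$ which contains no vertex outside $K$. Choose $B$, $V$ and $\mathcal L$ as in Theorem 3.2, with $K'$ in the interior of $B$.

*The walls.* For $v\in V\cap K$, let $f_v=F(v)+\gamma_v(\cdot-v)$, where $\gamma_v$ is a local model chosen by Lemma B.1 so that $f_v$ has no crease in $\mathcal L$. For $v\in V\setminus K$, let $f_v$ be the constant $F(v)$.

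Define $\tau$ on $X\cap B$ to be $f_v$ on short intervals around each $v$. Elsewhere, let it equal $F$ at the remaining nodes of a fine mesh, and interpolate linearly. The classifier $\chi$ is constant along each line between consecutive vertices, and each set $\{z:\operatorname{argmax}z=S\}$ is convex. So, for short enough intervals and a fine enough mesh, $\tau$ implements $\chi$ and satisfies $\|\tau-F\|<\varepsilon$ on a neighbourhood of $X\cap K'$ in $X$. Let $f^0$ be the network given by Theorem 3.2.

*The cells.* We claim that for each $x\in K'$ there are $c_x\in\mathbb R^D$ and $\delta>0$ such that $G=f^0+Hc_x$ satisfies, near $x$,

$$
\|G-F\|<\varepsilon,\qquad G_i-G_j\ge\delta\operatorname{dist}(\cdot,X)\ \text{ on cells labelled }i,\text{ for all }j\ne i.\tag{7}
$$

If $x\notin X$, choose $c_x$ so that $G(x)=F(x)$, and use continuity. If $x\in X$, then $G(x)=\tau(x)$, so the first inequality holds near $x$ for any $c_x$. For the second, there are three cases.

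- If $\chi(x)$ is a singleton, take $c_x=0$.
- If $x$ is a vertex, take $c_x=0$, so that $G=f_x$ near $x$. On a sector labelled $i$, the difference $G_i-G_j$ is either positive at $x$, or is homogeneous about $x$, piecewise linear and positive in the open sector. In both cases, it dominates a positive multiple of the distance to the sides of the sector.
- Otherwise, $x$ lies on exactly one line $L$, and $\chi(x)=\{i,j\}$. Near $x$, the function $f^0_i-f^0_j$ vanishes on $L$, so it is $O(\operatorname{dist}(\cdot,L))$. The function $H$ changes sign across $L$ with non-zero gradient. Take $c_x$ to be a large multiple, of the appropriate sign, of the $i$-th unit vector. The other coordinates remain strictly smaller near $x$.

Take a finite continuous partition of unity $(\rho_x)$ on $K'$ subordinate to these neighbourhoods. Put $g=\sum_x\rho_xc_x$, and extend it continuously to $B$. The conditions (7) are convex, so $G=f^0+Hg$ satisfies them on $K'$ for some $\delta>0$.

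By Lemma B.5, applied to each coordinate, there is a shallow network $n$ with $\|n-Hg\|\le\epsilon\operatorname{dist}(\cdot,X)$, where $\epsilon<\delta/2$. Let $f=f^0+n$. On $X\cap K'$ it equals $\tau$, and on $K'\setminus X$ it has the correct unique maximizer. For small $\epsilon$, it also satisfies $\|f-F\|<\varepsilon$ on $K'$. This proves (4).

Finally, suppose that the decision boundary is bounded. Choose $R$ so that $\chi=\{i\}$ outside $(-R,R)^2$, and implement $\chi$ on $[-R,R]^2$. Add $M\sum_{r=1,2}\sum_\pm\operatorname{ReLU}(\pm x_r-R)$ to $f_i$. This changes nothing on the square. Since $f$ is Lipschitz, for large $M$ it makes $i$ the unique maximizer outside the square. ∎

**Proof of Theorem 3.4.** Near a boundary point, after a translation and reflections, the region labelled $1$ is an orthant in one, two or three coordinates. The first two cases are implemented by the scalar networks $x_1$ and $\min\{x_1,x_2\}$, with second output $0$. For the third, put $s=x_1+x_2+x_3$ and

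$$
q=s-2\sum_{i<j\le3}|x_i-x_j|+\sum_{i\le3}|s-2x_i|.
$$

For $x_1\ge x_2\ge x_3\ge0$, we have $q=4x_3+2\operatorname{ReLU}(x_2+x_3-x_1)$. By symmetry, $q$ is positive inside the orthant and zero on its boundary. For large $M$, the network $q-M\sum_{i\le3}\operatorname{ReLU}(-x_i)$ is also negative outside. Hence $\chi$ is locally implementable everywhere.

Suppose that a network $f$ with one hidden layer implements $\chi$ on $[-10,10]^d$. Restrict $f_1-f_2$ to the plane $x_3=\dots=x_d=0$. This gives a function

$$
g(y)=\sum_{j=1}^r\varphi_j(a_j\cdot y),
$$

with continuous $\varphi_j$ and non-zero, pairwise non-proportional $a_j\in\mathbb R^2$. It vanishes on $R_0\cup R_1\cup R_2$.

If $g$ vanishes near a point $y$, then each $\varphi_j$ is a polynomial near $a_j\cdot y$. To see this, take one small difference orthogonal to each $a_i$ with $i\ne j$. This eliminates the other terms, and Fréchet's theorem applies.

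Let $U=(-0.02,0.02)^2$. A line meeting $U$ enters the interior of $R_1$ if its slope has absolute value at most $1$, and enters the interior of $R_2$ otherwise. Apply this to the level lines of $y\mapsto a_j\cdot y$. It follows that every $\varphi_j(a_j\cdot y)$ is locally polynomial on $U$. So $g$ is analytic on $U$, and since it vanishes on $R_0$, it vanishes on $U$. But $g$ must be negative on $U\setminus R_0$, a contradiction. ∎

**Proof of Theorem 3.5.** The implication (3) ⇒ (1) is clear.

Assume (1), and let $g$ be the difference of the two outputs. Let $\{h_j=0\}$, $j\le k$, be the distinct hyperplanes containing a facet which meets $\Omega$ and separates different labels. These facets cover the decision boundary in $\Omega$, because a ball stays connected when finitely many flats of codimension two are removed. By the identity theorem, $g$ vanishes on the whole convex set $\{h_j=0\}\cap\Omega$. So the decision boundary in $\Omega$ is exactly the union of these sets. The label therefore changes across a facet in $\Omega$ exactly when $h_1\cdots h_k$ changes sign, which gives (2).

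Assume (2), and choose $b$ with $\sigma^{(k)}(b)\ne0$. With $w=b$ and all $t_j=t$, the network (1) equals

$$
t^k\,h_1\cdots h_k\int_{[0,1]^k}\sigma^{(k)}\Big(b+t\sum_js_jh_j\Big)\,ds.
$$

For small $t>0$, the integral has a constant non-zero sign on the bounded set $\Omega$. This gives (3). ∎

### B.4 Proofs of the Applications

**Proof of Corollary 3.6.** We check local implementability. With no boundary ray there is nothing to prove, and a single boundary ray is impossible. With two, one label occupies a half-plane $\{h>0\}$ or a sector $\{\min\{h,h'\}>0\}$. Both $h$ and $\min\{h,h'\}$ are shallow networks.

With three boundary rays, the three closed sectors $S_1,S_2,S_3$ carry distinct labels, say $1,2,3$. If all their angles are less than $\pi$, the rays have generators with $r_1+r_2+r_3=0$, where $r_i\notin S_i$. The linear forms with $\ell_i(r_j)=1-3\delta_{ij}$ then have the correct argmax among these three labels.

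Otherwise, say $S_1$ has angle at least $\pi$. Choose a linear form $n$ which is non-negative on $S_2\cup S_3$ and positive on their common ray. Choose a linear form $h$ which vanishes on that ray and is positive on the rest of $S_2$. Put

$$
\ell_1=0,\qquad\ell_2=n+h,\qquad\ell_3=n-h.
$$

Then $\ell_i>0$ on $S_i\setminus\{0\}$ for $i=2,3$. If $0\ne\theta\in S_2$ and $-\theta\in S_3$, then $h(\theta)>0$, so $\ell_2(\theta)>\ell_3(\theta)$. These inequalities, and those obtained by replacing $\theta$ with $-\theta$, give the antipodal condition.

Theorem 3.1 now gives the first claim. Its last statement gives the second, on taking $f_1-f_2$. ∎

**Proof of Corollary 3.7.** A vertex has zero, two or four boundary rays. The first two cases were treated above. Four rays form a checkerboard, which is the sign pattern of $\pm(|y_1+y_2|-|y_1-y_2|)$. Apply Theorem 3.1. ∎

**Proof of Corollary 3.8.** Choose a line arrangement such that $F$ is affine on each of its relatively open faces $Q$. For a set $S$ of at least two labels and $i_0\in S$, consider the affine map $(F_i-F_{i_0})_{i\in S\setminus\{i_0\}}$ on $Q$, extended to the affine hull of $Q$. If it is not surjective, then the biases $b$ for which all labels in $S$ tie somewhere on $Q$ lie in a hyperplane. Exclude these finitely many hyperplanes.

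Let $x\in Q$, and suppose that $S=\operatorname{argmax}(F(x)+b)$ has at least two elements. The corresponding map is then surjective. Hence the ties lie in finitely many lines, and each $i\in S$ is the unique maximizer at points arbitrarily close to $x$. So $\chi=\operatorname{argmax}(F+b)$ is a polyhedral classifier with score $F+b$.

Surjectivity also shows that $Q$ is not a vertex. Near $x$, the map $F+b$ therefore has the form $a+c|w|$ with $a$ and $w$ affine, and is itself a shallow network. At points without ties, a constant implements $\chi$ locally. Theorem 3.1(4) gives the first claim.

For the median, translate so that the two open decision regions are $P=\{\operatorname{median}(x_1,x_2,x_3)>0\}$ and $-P$. Suppose that a shallow network $f$ has the correct argmax almost everywhere on a ball about the origin, and let $g=f_1-f_2$. By continuity, on this ball $g\ge0$ on $\overline P$ and $g\le0$ on $-\overline P$. Every coordinate axis lies in both sets. So $g(0)=0$, and the linear part in (2) vanishes on every axis and is zero. Thus $g$ is even near the origin. The two sign conditions then force $g=0$ near the origin, a contradiction. ∎
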